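# Cooperative Multi-Agent Reinforcement Learning: Private Features and the Order of Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study asynchronous cooperative reinforcement learning in which $M$ agents share an episodic Markov decision process but not a representation of it. Each agent has black-box access to its own $d$-dimensional feature map, and the process is linear in every one of these maps. With a common map, $\sqrt K$ regret over $K$ episodes is attainable for any order of participation. We show that with private maps the order determines the regret.

Let $\Psi_D$ be the maximum of $\sum_j\sqrt{|I_j|}$ over families of disjoint time intervals $I_j$ in which each agent appears in at most $D$ intervals. For every schedule, every horizon $H\ge2$ and every $d\ge 4+\log_2M$, the minimax regret lies between $\Omega(H\Psi_{d-3})$ and $\tilde{\mathcal O}(dH^2\Psi_{d-3})$. One algorithm attains the upper bound on all schedules, using at most $2dM^3$ server contacts. It reads a shared clock. Without one, we prove that $\Omega(K/M^2)$ contacts can be necessary to improve on the non-cooperative rate $\sqrt{MK}$.

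## 1. Introduction

Agents that face the same environment can learn faster by pooling their experience. For linear Markov decision processes (MDPs), Min et al. (2023) showed that this does not require synchronization. Their agents act in an arbitrary order and contact a server on their own initiative. The total regret is $\tilde{\mathcal O}(d^{3/2}H^2\sqrt K)$, a factor $\sqrt M$ better than running the same method independently.

In that algorithm, agents upload raw trajectories and each agent solves the regression itself. A raw trajectory can be processed with any feature map, so the protocol makes sense even if every agent uses a different encoder. This suggests a question:

*Does asynchronous cooperation need a common feature map, or only a common MDP?*

We consider the most favorable version, in which every agent's map is exactly valid. The difficulty is that a valid map may contain redundant directions. A state that is well covered by the pooled data under one map can then look entirely new under another. Only a different agent can resolve this, and only while that agent is active. The value of cooperation therefore depends on who is active when.

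| Features | Schedule | Algorithm | Regret | Communication |
|---|---|---|---|---|
| Common | Arbitrary | Min et al. (2023) | $d^{3/2}H^2\sqrt K$ | $dHM^2$ |
| Private | Arbitrary | Independent copies of He et al. (2023) | $dH^{3/2}\sqrt{MK}$ | $0$ |
| Private | Round robin | Ours | $d^{3/2}H^2\sqrt K$ | $dM^3$ |
| Private | Each schedule | Ours | $dH^2\Psi_{d-3}$ | $dM^3$ |
| Private | Each schedule | Our lower bound | $H\Psi_{d-3}$ | Unlimited |

*Table 1. Leading terms in $K$, without logarithmic factors, for $d\ge4+\log_2M$.*

Our contributions are the following.

- We give an optimistic algorithm whose regret adapts to an unknown schedule through the combinatorial quantity $\Psi_D$. Its number of server contacts is bounded independently of $K$ and $H$. The main tool is an elliptical potential lemma for information that passes through several feature spaces.
- We prove a lower bound for **each** schedule that matches up to a factor $\tilde{\mathcal O}(dH)$. For example, if agents work one after another, the $\sqrt M$ loss is unavoidable even with unlimited communication. It disappears if one further agent plays about $dM^2$ evenly spaced episodes.
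- We show that a shared clock is necessary for low communication. Event-triggered rules that use no clock, such as determinant criteria, cannot achieve our guarantee with logarithmically many contacts.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_A=\sqrt{v^\top Av}$. Truncation of $y$ to $[a,b]$ is $[y]_{[a,b]}$. An interval is a nonempty set of consecutive episodes. The symbol $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides polylogarithmic factors. Throughout, $L=\log_2(1+MK^2)$.

## 2. Related Work

**Multi-agent RL.** Cooperative regret bounds for linear MDPs are due to Dubey and Pentland (2021), Min et al. (2023), Hsu et al. (2024) and Liang et al. (2026). Asynchronous linear bandits were studied by Li and Wang (2022) and He et al. (2022). These works use a feature map known to all agents. Hou et al. (2026) allow heterogeneous encoders and average Q-values on a shared set of anchor states. Their protocol is synchronous, so the order of participation does not arise.

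**Learning with several representations.** Papini et al. (2021) and Zhang et al. (2023) study RL with several valid representations. Their single learner can evaluate every map at the current state, which our agents cannot do.

Our disagreement penalty is a form of co-regularization from multi-view learning (Sindhwani et al., 2005; Brefeld et al., 2006). The optimistic framework and its covering argument come from Jin et al. (2020). Lemma 6.4(ii) is a batched version of the known energy bound for recursive least squares (Hassibi and Kailath, 2001). Our hard instances add private features to the absorbing-state construction of Min et al. (2023).

## 3. Preliminaries

### 3.1. Linear MDPs with Private Features

Consider an episodic MDP with state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$, transition kernels $\mathbb P_h$ and deterministic rewards $r_h\in[0,1]$. We write $x=(s,a)$.

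**Assumption 3.1.** For each $m\in[M]$ there is a map $\phi_m:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi_m\|_2\le1$ such that, for all $h$,
$$r_h(x)=\langle\phi_m(x),\gamma_{m,h}\rangle,\qquad \mathbb P_h(\cdot\mid x)=\langle\phi_m(x),\mu_{m,h}(\cdot)\rangle .$$
Here $\|\gamma_{m,h}\|_2\le\sqrt d$, and $\|\int V\,\mathrm d\mu_{m,h}\|_2\le\sqrt d\,\|V\|_\infty$ for all bounded measurable $V$.

The maps are *private black boxes*. Only agent $m$ can evaluate $\phi_m$. It may do so at any pair it chooses while it is active, and it may share the values. An algorithm may make any finite number of evaluations, provided this number is bounded independently of the instance.

### 3.2. Asynchronous Cooperation

In episode $k\in[K]$, one agent $m_k$ is active. It receives an initial state $s_{k,1}$, which may depend on the past. It then follows a policy $\pi_k$ and visits the pairs $x_{k,h}=(s_{k,h},a_{k,h})$. With the usual value functions $V_h^\pi$ and $V_h^\star$, the regret is
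$$R(K)=\sum_{k=1}^K\big[V_1^\star(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big].$$

The *schedule* $(m_1,\dots,m_K)$ is fixed in advance and unknown to the agents. Only the active agent can contact the server. A *contact* is one download and one upload, and costs at most two rounds in the accounting of Min et al. (2023). Agents know $K,M,d,H$. Except in Theorem 5.5, the active agent also knows $k$.

**Definition 3.2.** For an integer $D\ge1$, a *$D$-packing* is a family of disjoint intervals of $[K]$ such that each agent is active in at most $D$ of them. The *packing value* of the schedule is
$$\Psi_D=\max_{D\text{-packings }\mathcal I}\ \sum_{I\in\mathcal I}\sqrt{|I|}.$$

**Proposition 3.3.** Let $K_m$ be the number of episodes of agent $m$.

(a) Always $\max\{\sqrt K,\ \sum_m\min(K_m,D)\}\le\Psi_D\le\sqrt{DMK}$. If $K\ge D$, then $\Psi_D\ge\sqrt{DK/2}$.

(b) If the agents rotate in shifts of $\ell$ episodes and $K\ge DM\ell$, then $\Psi_D=\Theta(\sqrt{DK}+DM\sqrt\ell)$.

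(c) If each agent plays a single shift of $K/M\ge D$ episodes, then $\Psi_D=\Theta(\sqrt{DMK})$.

(d) If some agent is active in every interval of $\ell+1$ episodes, then $\Psi_D\le\sqrt{DK}+DM\sqrt\ell$.

*Proof.* See Appendix C.1.

## 4. The Proposed Algorithm

Set
$$\lambda=1/M,\qquad \kappa=K/(dM^2),\qquad b=\lceil\kappa/M\rceil,\qquad \sigma=\lceil\kappa\rceil .$$
The server keeps a log of trajectories. It also keeps *annotations*: the annotation of episode $i$ by agent $m$ is $(\phi_m(x_{i,h}))_{h\in[H]}$.

Let $\mathcal D_k$ be the set of episodes whose trajectories agent $m_k$ holds at the start of episode $k$. These are its own episodes and those it has downloaded. Let $\mathcal D_{k,m}\subseteq\mathcal D_k$ be the episodes for which it also holds the annotation by agent $m$.

**Phase I: Planning and interaction.** Write $\phi=\phi_{m_k}$. Define the symmetric matrix $R_{k,h}$ by
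$$\theta^\top R_{k,h}\theta=\lambda\|\theta\|^2+\sum_{m\ne m_k}\min_{u\in\mathbb R^d}\Big\{\lambda\|u\|^2+K\sum_{i\in\mathcal D_{k,m}}\big(\langle\phi(x_{i,h}),\theta\rangle-\langle\phi_m(x_{i,h}),u\rangle\big)^2\Big\}.\tag{1}$$
Each minimum is the value of a ridge regression, so it is an explicit quadratic form in $\theta$. It penalizes functions that agent $m$ cannot represent on the data it has annotated.

Starting from $V_{k,H+1}=0$, the agent computes, for $h=H,\dots,1$,
$$\begin{aligned}
\Sigma_{k,h}&=R_{k,h}+\sum_{i\in\mathcal D_k}\phi(x_{i,h})\phi(x_{i,h})^\top,\\
w_{k,h}&=\Sigma_{k,h}^{-1}\sum_{i\in\mathcal D_k}\phi(x_{i,h})\big[r_h(x_{i,h})+V_{k,h+1}(s_{i,h+1})\big],\\
Q_{k,h}(x)&=\big[\langle\phi(x),w_{k,h}\rangle+\beta\|\phi(x)\|_{\Sigma_{k,h}^{-1}}\big]_{[0,H-h+1]},\qquad V_{k,h}(s)=\max_aQ_{k,h}(s,a).
\end{aligned}\tag{2}$$
This takes polynomial time and evaluates features only at visited states.

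**Phase II: Communication.** At a contact, the agent annotates the whole log, including the trajectories of other agents.

> **Algorithm 1: Co-regularized asynchronous LSVI**
>
> For $k=1,\dots,K$, the active agent does the following.
> 1. Compute (1) and (2), play greedily with respect to $Q_{k,h}$, and store the trajectory.
> 2. If it has $b$ unsent trajectories, or made no contact in episodes $k-\sigma+1,\dots,k-1$:
>    - download the log and all annotations;
>    - append its unsent trajectories to the log in chronological order;
>    - upload its annotation of every episode in the log.

**Discussion on the criterion.** The first condition limits the amount of data missing from the server. The second makes an agent check in even when it has nothing to learn, because another agent may need its annotations. Both conditions depend only on the schedule, so the sets $\mathcal D_k$ and $\mathcal D_{k,m}$ are deterministic.

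## 5. Main Results

### 5.1. Regret Upper Bound

**Theorem 5.1.** Let $\delta\in(0,1)$, $\iota=\log(2dHMK/\delta)$ and $\beta=c_\beta dH\sqrt\iota$, where $c_\beta$ is a sufficiently large absolute constant. Let $D\ge\max\{d/4,\log_2M\}$ be an integer. Under Assumption 3.1, on every schedule, Algorithm 1 makes at most $2dM^3$ contacts. With probability at least $1-\delta$,
$$R(K)=\mathcal O\big(dH^2\sqrt\iota\,L^5\,\Psi_D\big).$$

**Remark 5.2.** Take $D=d+\lceil\log_2M\rceil$. In round-robin order with $K\ge DM$, the regret is $\tilde{\mathcal O}(d^{3/2}H^2\sqrt K+d^2H^2M)$. The leading term is that of single-agent LSVI-UCB, although no agent can evaluate another's map. By Proposition 3.3(d), the same bound holds whenever one agent appears about every $K/(dM^2)$ episodes, however the others are scheduled.

### 5.2. Regret Lower Bound

**Theorem 5.3.** Let $H\ge2$, $D\ge1$ and $d\ge D+3$. For every schedule and every algorithm, there is a two-action instance satisfying Assumption 3.1 on which
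$$\mathbb E R(K)\ge (H-1)\Psi_D/32 .$$
This holds even if the agents know the schedule, share randomness, and communicate with the server without limit while active.

**Remark 5.4.** For $d\ge4+\log_2M$, both theorems apply with $D=d-3$. They determine the minimax regret of each schedule up to a factor $\tilde{\mathcal O}(dH)$. In particular, knowing the schedule or communicating more can save at most this factor.

Call an algorithm *clockless* if its agents are not told $k$ and the server's state changes only through contacts. Agents may still count their own episodes and share randomness.

**Theorem 5.5.** Let $H,M\ge2$, $d\ge4$ and $K\ge4M^2$. Suppose a clockless algorithm always makes at most $K/(400M^2)$ contacts. Then there are a schedule with $\Psi_D\le2D\sqrt K$ for all $D$, and an instance satisfying Assumption 3.1, on which
$$\mathbb ER(K)\ge (H-1)\sqrt{MK}/200 .$$

**Remark 5.6.** For constant $d$ and $H$, Algorithm 1 has regret $\tilde{\mathcal O}(\sqrt K)$ on these schedules with $\mathcal O(M^3)$ contacts. The need for a clock is caused by private features, since the algorithm of Min et al. (2023) uses none.

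## 6. Overview of the Analysis

### 6.1. Technical Challenges

With common features, one compares each agent's covariance matrix with a single matrix built from all the data. Here there is no such matrix. Applying the elliptical potential lemma in each feature space separately gives only $\sqrt{dMK}$.

Instead, we pass estimates along a chain of agents. A small set of agents annotates most episodes after a long delay. Their estimates are accurate, because few feature spaces are involved. Larger sets of agents annotate sooner, and they extrapolate the accurate estimates to more recent episodes. The last agent in the chain is the one who has to act.

Each extrapolation amplifies the error, and a pointwise bound would lose a factor $\sqrt d$ at every step. We show that the loss in root mean square is only $1+\sqrt2$. We also show that $\mathcal O(\log L)$ steps suffice, so the total loss is polylogarithmic. The chain appears only in the analysis, because the regularizer (1) does at least as well as every chain.

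### 6.2. Key Ingredients of the Proof

**Lemma 6.1 (Confidence).** With probability at least $1-\delta/2$, for all $k,h,x$,
$$\big|\langle\phi_{m_k}(x),w_{k,h}\rangle-r_h(x)-\mathbb P_hV_{k,h+1}(x)\big|\le\beta\|\phi_{m_k}(x)\|_{\Sigma_{k,h}^{-1}}.$$

*Proof.* See Appendix C.2.

The remaining lemmas are deterministic. Fix $h$ and the realized trajectories, and put
$$\omega_{k,h}=\min\big\{1,\|\phi_{m_k}(x_{k,h})\|_{\Sigma_{k,h}^{-1}}\big\}.$$

**Certificates.** Introduce variables $f\in\mathbb R^K$ and $u_1,\dots,u_M\in\mathbb R^d$. We call the following linear forms *measurements*:

- the *observation* $i$, equal to $f_i$;
- the *link* $(m,i)$, equal to $\sqrt K\,(f_i-\langle\phi_m(x_{i,h}),u_m\rangle)$;
- the *priors*, equal to the coordinates of $\sqrt\lambda\,u_1,\dots,\sqrt\lambda\,u_M$.

A *certificate* for episode $k$ is a coefficient vector $c$, indexed by measurements, whose linear combination equals $f_k$ identically.

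Let $\mathcal M_k$ consist of all priors, all links of agent $m_k$, the observations in $\mathcal D_k$, and the links $(m,i)$ with $i\in\mathcal D_{k,m}$.

**Lemma 6.2.** If episode $k$ has a certificate $c$ supported on $\mathcal M_k$, then $\omega_{k,h}\le\|c\|_2$.

*Proof.* Given $\theta$, set $u_{m_k}=\theta$ and $f_i=\langle\phi_{m_k}(x_{i,h}),\theta\rangle$ for all $i$. Let the other $u_m$ be the minimizers in (1). The squares of the measurements in $\mathcal M_k$ then sum to $\|\theta\|_{\Sigma_{k,h}}^2$. Cauchy–Schwarz gives $|\langle\phi_{m_k}(x_{k,h}),\theta\rangle|\le\|c\|_2\|\theta\|_{\Sigma_{k,h}}$. Maximize over $\theta$. ∎

The next two lemmas supply the agents of the chain and its individual steps.

**Lemma 6.3 (Hitting sets).** Let $D\ge\max\{1,\log_2M\}$. Consider a family of disjoint intervals, each of length at least $\ell>0$, and put $\nu=\Psi_D/\sqrt\ell$. There is a set $T$ of at most $12\nu L/D$ agents such that all but at most $\nu$ of the intervals contain an episode of an agent in $T$.

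*Proof.* See Appendix C.3.

**Lemma 6.4 (Transfer).** Fix an agent $m$, an integer $g\ge1$, and an ordered list $P$ of distinct episodes with certificates $c_p$. Write $q\prec p$ if $q$ precedes $p$ and at least $g$ members of $P$ lie strictly between them. After discarding at most $2gdL$ members, each remaining $p$ has a certificate $\hat c_p+e_p$ with the following properties.

(i) The vector $\hat c_p$ is a linear combination of $\{c_q:q\prec p\}$. The vector $e_p$ is supported on the priors and the links $(m,q)$ with $q\prec p$ or $q=p$, and $\|e_p\|^2\le2/K$.

(ii) Summing over the remaining members, $\sum_p\|\hat c_p\|^2\le(1+\sqrt2)^2\sum_{q\in P}\|c_q\|^2$.

(iii) If the $c_q$ are orthonormal, then also $\sum_p\|\hat c_p\|^2\le2dL$.

*Proof.* See Appendix C.4.

**Lemma 6.5 (Elliptical potential with private features).** For $D$ as in Theorem 5.1, every $h$ and every sequence of trajectories,
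$$\sum_{k=1}^K\omega_{k,h}=\mathcal O(L^5\Psi_D).$$

*Proof.* See Appendix C.5.

Theorem 5.1 follows from Lemmas 6.1 and 6.5, as shown in Appendix B.

## 7. Conclusion and Future Work

With private features, the benefit of cooperation is governed by the packing value of the schedule. A co-regularized form of LSVI attains this benefit without knowing the schedule.

Our bounds leave a factor $\tilde{\mathcal O}(dH)$, and we do not claim that $dM^3$ contacts are optimal. We count contacts rather than bits, and the algorithm replans in every episode. The lower bounds use black-box access, so agents that can search their maps over the entire state space may do better. Schedules that react to the data are also left open.

## A. Clarification of Notation

A contact *at time $t$* takes place at the end of episode $t$. Let $\mathcal M_t^{\rm ser}$ consist of all priors, the observations of episodes logged by time $t$, and the links $(m,i)$ whose annotations have been uploaded by time $t$. These sets increase with $t$, and
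$$\mathcal M_t^{\rm ser}\subseteq\mathcal M_k\quad\text{if agent }m_k\text{ made a contact at time }t<k.\tag{3}$$
At the end of any episode, at most $M(b-1)<\kappa$ trajectories are unsent. In Appendices B and C we abbreviate $\Psi=\Psi_D$.

## B. Proof of Regret Upper Bound

*Proof of Theorem 5.1.* The first trigger fires at most $K/b\le dM^3$ times. For a given agent, firings of the second trigger are at least $\sigma$ episodes apart. There are therefore at most $\lceil K/\sigma\rceil\le dM^2$ of them per agent. This gives at most $2dM^3$ contacts.

Now work on the event of Lemma 6.1. Since $r_h+\mathbb P_hV_{k,h+1}\in[0,H-h+1]$ and $\beta\ge H$,
$$0\le Q_{k,h}(x)-r_h(x)-\mathbb P_hV_{k,h+1}(x)\le2\beta\min\{1,\|\phi_{m_k}(x)\|_{\Sigma_{k,h}^{-1}}\}.$$
The left inequality and backward induction give $V_{k,h}\ge V_h^\star$. Put $\Delta_{k,h}=V_{k,h}-V_h^{\pi_k}\in[0,H]$. The right inequality gives
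$$\Delta_{k,h}(s_{k,h})\le2\beta\omega_{k,h}+\Delta_{k,h+1}(s_{k,h+1})+\xi_{k,h},$$
where $\xi_{k,h}=\mathbb P_h\Delta_{k,h+1}(x_{k,h})-\Delta_{k,h+1}(s_{k,h+1})$ is a martingale difference bounded by $H$. By the Azuma–Hoeffding inequality, with overall probability at least $1-\delta$,
$$R(K)\le2\beta\sum_{h,k}\omega_{k,h}+H\sqrt{2HK\log(2/\delta)}.$$
Lemma 6.5 and $\sqrt K\le\Psi$ complete the proof. ∎

## C. Proof of Technical Lemmas

### C.1. Proof of Proposition 3.3

(a) A packing has at most $DM$ intervals, so Cauchy–Schwarz gives the upper bound. The three lower bounds come from the single interval $[K]$, from $\min(K_m,D)$ singletons for each agent, and from $D$ intervals of length $\lfloor K/D\rfloor$.

(b) At most $D$ intervals of a packing contain all the agents, and they contribute at most $\sqrt{DK}$. An interval with $q<M$ agents has length at most $q\ell$, so it contributes at most $q\sqrt\ell$. These numbers $q$ sum to at most $DM$. For the lower bound, use (a) and the packing formed by the first $DM$ shifts.

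(c) Take $D$ intervals of length $\lfloor K/(DM)\rfloor$ inside each shift. The upper bound is in (a).

(d) At most $D$ intervals of a packing contain the distinguished agent, and they contribute at most $\sqrt{DK}$. There are at most $DM$ others, each of length at most $\ell$. ∎

### C.2. Proof of Lemma 6.1

Fix $k,h$ and write $V=V_{k,h+1}$. For each $m$, let $\theta_m=\gamma_{m,h}+\int V\,\mathrm d\mu_{m,h}$. Then $\|\theta_m\|\le2H\sqrt d$, and $\langle\phi_m,\theta_m\rangle=r_h+\mathbb P_hV$ is the same function for all $m$. Choosing $u=\theta_m$ in (1) gives
$$\|\theta_{m_k}\|_{R_{k,h}}^2\le\lambda\sum_m\|\theta_m\|^2\le4H^2d.$$

Define
$$Z=\sum_{i\in\mathcal D_k}\phi_{m_k}(x_{i,h})\big[V(s_{i,h+1})-\mathbb P_hV(x_{i,h})\big],\qquad \Lambda=\lambda I+\sum_{i\in\mathcal D_k}\phi_{m_k}(x_{i,h})\phi_{m_k}(x_{i,h})^\top .$$
Then $w_{k,h}-\theta_{m_k}=\Sigma_{k,h}^{-1}(Z-R_{k,h}\theta_{m_k})$. Since $\Sigma_{k,h}\succeq\Lambda$ and $\Sigma_{k,h}\succeq R_{k,h}$,
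$$\|w_{k,h}-\theta_{m_k}\|_{\Sigma_{k,h}}\le\|Z\|_{\Lambda^{-1}}+2H\sqrt d .$$

The set $\mathcal D_k$ and the map $\phi_{m_k}$ are deterministic. The function $V$ belongs to the class of Lemma E.2 with $W=HK/\lambda$. Apply Lemmas E.1 and E.2 with $\epsilon=\sqrt\lambda/K$ and failure probability $\delta/(2KH)$. They give
$$\|Z\|_{\Lambda^{-1}}=\mathcal O\big(dH\sqrt{\iota+\log(1+c_\beta)}\big).$$
For $c_\beta$ large enough, it follows that $\|w_{k,h}-\theta_{m_k}\|_{\Sigma_{k,h}}\le\beta$. Cauchy–Schwarz and a union bound over $k,h$ finish the proof. ∎

### C.3. Proof of Lemma 6.3

Put $q=\lfloor\nu\rfloor+1$. While at least $q$ intervals remain, add to $T$ an agent that is active in the largest fraction $\rho$ of them, and remove those intervals.

Consider one such step. Any $q$ intervals satisfy $\sum\sqrt{|I|}\ge q\sqrt\ell>\Psi$, so some agent is active in at least $D+1$ of them. In particular $\nu\ge D$ and $q\le2\nu$. Draw $q$ of the remaining intervals uniformly without replacement. A union bound gives
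$$1\le M\binom q{D+1}\rho^{D+1}\le\Big(\frac{2eq\rho}{D+1}\Big)^{D+1}.$$
Hence $\rho\ge D/(4e\nu)$. There are at most $K$ intervals initially. So either no step is taken, or $|T|\le1+4e\nu\ln K/D\le12\nu L/D$. ∎

### C.4. Proof of Lemma 6.4

Cut $P$ into consecutive batches of $g$ members, the last possibly shorter. Treat the odd-numbered and the even-numbered batches separately. Let $B_1,B_2,\dots$ be the batches of one parity, and let $B_{<t}$ be the union of those before $B_t$. Every $q\in B_{<t}$ and $p\in B_t$ satisfy $q\prec p$.

Put $v_p=\phi_m(x_{p,h})$ and $\lambda'=\lambda/K$, and define
$$G_t=\lambda'I+\sum_{q\in B_{<t}}v_qv_q^\top .$$
Keep $B_t$ if $\sum_{p\in B_t}v_pv_p^\top\preceq G_t$, and discard it otherwise. We count discards by determinants, as in Abbasi-Yadkori et al. (2011). A discarded batch at least doubles $\det G_t$, and
$$\sum_t\log_2\frac{\det G_{t+1}}{\det G_t}\le d\log_2(1+K/\lambda')=dL.\tag{4}$$
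So at most $dL$ batches of each parity are discarded.

**(i)** For $p$ in a kept batch $B_t$ and $q\in B_{<t}$, let $\alpha_{pq}=v_p^\top G_t^{-1}v_q$. Set $\hat c_p=\sum_q\alpha_{pq}c_q$. Since $v_p=\sum_q\alpha_{pq}v_q+\lambda'G_t^{-1}v_p$, we have the identity
$$f_p=\sum_q\alpha_{pq}f_q+\big(f_p-\langle v_p,u_m\rangle\big)-\sum_q\alpha_{pq}\big(f_q-\langle v_q,u_m\rangle\big)+\lambda'\langle G_t^{-1}v_p,u_m\rangle .$$
The last three terms are combinations of links and priors. Let $e_p$ be their coefficient vector. Then $\hat c_p+e_p$ is a certificate for $p$, and
$$K\|e_p\|^2=1+\sum_q\alpha_{pq}^2+\lambda'\|G_t^{-1}v_p\|^2=1+v_p^\top G_t^{-1}v_p\le2 .$$

**(ii)** The inequality is a sum over coordinates, so we may treat the $c_q$ as scalars. Let
$$F_t(\theta)=\lambda'\|\theta\|^2+\sum_{q\in B_{<t}}(c_q-\langle v_q,\theta\rangle)^2=F_t^*+\|\theta-\theta_t\|_{G_t}^2,$$
where $\theta_t$ is the minimizer and $F_t^*$ the minimum. Then $\hat c_p=\langle v_p,\theta_t\rangle$. For a kept batch,
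$$\sum_{p\in B_t}(c_p-\hat c_p)^2\le2\sum_{p\in B_t}(c_p-\langle v_p,\theta_{t+1}\rangle)^2+2\|\theta_{t+1}-\theta_t\|_{G_t}^2=2(F_{t+1}^*-F_t^*).$$
The sequence $F_t^*$ starts at zero, is nondecreasing, and satisfies $F_t^*\le F_t(0)$. Summing over kept batches of both parities gives $\sum_p(c_p-\hat c_p)^2\le2\sum_{q\in P}c_q^2$. The triangle inequality proves (ii).

**(iii)** Here $\|\hat c_p\|^2=\sum_q\alpha_{pq}^2\le v_p^\top G_t^{-1}v_p$. For a kept batch, the matrix $G_t^{-1/2}(G_{t+1}-G_t)G_t^{-1/2}$ has its eigenvalues in $[0,1]$, where $y\le\log_2(1+y)$. Therefore
$$\sum_{p\in B_t}v_p^\top G_t^{-1}v_p\le\log_2(\det G_{t+1}/\det G_t).$$
Apply (4) to both parities. ∎

### C.5. Proof of Lemma 6.5

We first find a few agents that annotate most episodes promptly. Take any $n$ episodes that eventually enter the log. Label them $1,\dots,n$ in log order and call them *points*. Let $\tau_p$ be the upload time of point $p$, with $\tau_p=K$ for $p>n$.

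An *$\ell$-witness* of $p$ is an agent that makes a contact at a time in $[\tau_p,\tau_{p+2\ell}]$. If $m$ is such a witness, then every link $(m,q)$ with $q\le p$ belongs to $\mathcal M^{\rm ser}_{\tau_{p+2\ell}}$.

**Lemma C.1.** For each integer $\ell\ge6\kappa$, there is a set $T$ of at most $17\Psi L/(D\sqrt\ell)$ agents that contains an $\ell$-witness of all but at most $4\Psi\sqrt\ell$ points.

*Proof.* If $\ell>K$, take $T=\emptyset$, since $\Psi\sqrt\ell\ge K$. Otherwise, for each $i\ge1$ with $(i+1)\ell\le n$, consider the time window $W_i=(\tau_{i\ell},\tau_{(i+1)\ell}]$. These windows are disjoint.

A contact uploads at most $b$ trajectories, so at least $\ell-(b-1)$ points are uploaded during $W_i$. At most $M(b-1)$ of them were played before $W_i$. Hence $|W_i|\ge\ell-2\kappa$.

Delete the first $\sigma-1<\kappa$ episodes of $W_i$. This leaves an interval $I_i$ of length at least $\ell-3\kappa\ge\ell/2$. By the second trigger, an agent active in $I_i$ makes a contact in $W_i$. It is therefore an $\ell$-witness of every point in $((i-1)\ell,i\ell]$.

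Apply Lemma 6.3 to the intervals $I_i$. The intervals missed by $T$ account for at most $\sqrt2\,\Psi\sqrt\ell$ points. Fewer than $2\ell\le2\Psi\sqrt\ell$ final points have no associated window. ∎

*Proof of Lemma 6.5.* If $K<D$, then $\Psi\ge K$ and there is nothing to prove. Otherwise, Proposition 3.3(a) and $d\le4D$ give
$$Md\sqrt\kappa=\sqrt{dK}\le3\Psi.\tag{5}$$
We show that every set $B$ of $N\ge1$ episodes satisfies
$$\min_{k\in B}\omega_{k,h}=\mathcal O(L^4\Psi/N).\tag{6}$$
Applying (6) to the $N$ largest values and summing over $N\le K$ proves the lemma.

Put $J=1+\lfloor\log_2L\rfloor$, so that $J\le L<2^J\le2L$. For an absolute constant $C_0\ge1$ fixed below, let
$$\zeta=\frac{N}{2C_0JL^2\Psi}.$$
Note that $\zeta\le\sqrt K\le\Psi$.

**Small sets.** If $\zeta<1$, then $\omega_{k,h}\le1/\zeta$ gives (6).

Suppose next that $\zeta<\sqrt{6\kappa}$. The matrix $\Sigma_{k,h}$ dominates $\lambda I$ plus the covariance of the active agent's own past features. Using $\min(1,y)\le\log_2(1+y)$ and telescoping determinants for each agent gives $\sum_k\omega_{k,h}^2\le MdL$. By (5),
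$$\min_{k\in B}\omega_{k,h}^2\le\frac{MdL}{N}=\frac{2C_0JL^3\Psi\cdot Md\zeta}{N^2}=\mathcal O\Big(\frac{L^4\Psi^2}{N^2}\Big).$$
This again gives (6).

**The delays.** Now assume $\zeta\ge\max\{1,\sqrt{6\kappa}\}$. For $j\in[J]$ define
$$\ell_j=\big\lceil\max\{\zeta^{\,2-2^{1-j}},\,6\kappa\}\big\rceil .$$
Since $2^{J-1}>L/2\ge\log_2\zeta$, these integers satisfy
$$\ell_j\le2\zeta^2,\qquad \ell_J\ge\zeta^2/2,\qquad \ell_{j+1}\le2\zeta\sqrt{\ell_j},\qquad b\le\ell_1\le2\max\{\zeta,6\kappa\}.\tag{7}$$

Discard the episodes of $B$ that are never uploaded. There are fewer than $\kappa\le\zeta^2\le\Psi\zeta$ of them. Label the rest as points, and let $T_j$ be the set given by Lemma C.1 for $\ell_j$. Then
$$dL|T_j|=\mathcal O\big(L^2\Psi/\sqrt{\ell_j}\big).\tag{8}$$

We construct sets of points $P_J\supseteq\dots\supseteq P_1\supseteq P_0$ and certificates $c_p^{(j)}$ for $p\in P_j$. For $j\ge1$ we maintain the invariant
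$$c_p^{(j)}\text{ is supported on }\mathcal M^{\rm ser}_{\tau_{p+2\ell_j}}.\tag{9}$$
Write $E_j=\big(\sum_{p\in P_j}\|c_p^{(j)}\|^2\big)^{1/2}$. All lists below are in log order.

**Level $J$.** Discard the points with no $\ell_J$-witness in $T_J$, and assign one witness to each remaining point. For each witness, apply Lemma 6.4 to its points with $g=1$. Use as $c_p$ the unit vector of observation $p$.

Part (i) gives (9). By (7) and (8), the number of discarded points is at most $4\Psi\sqrt{\ell_J}+2dL|T_J|=\mathcal O(L^2\Psi\zeta)$. Parts (i) and (iii) give $E_J\le\sqrt{2dL|T_J|}+\sqrt2$. Since $\zeta\le\Psi$,
$$(E_J+1)^2=\mathcal O(L^2\Psi/\zeta).\tag{10}$$

**Levels $j=J-1,\dots,1$.** Discard the points of $P_{j+1}$ with no $\ell_j$-witness in $T_j$, and assign one witness to each remaining point. For each witness, apply Lemma 6.4 to its points with $g=2\ell_{j+1}$ and the certificates $c_p^{(j+1)}$.

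If $q\prec p$, then $q+2\ell_{j+1}<p$. So $c_q^{(j+1)}$ is supported on $\mathcal M^{\rm ser}_{\tau_p}$. The witness uploads the additional links by time $\tau_{p+2\ell_j}$, which proves (9).

By (7) and (8), the number of discarded points is at most
$$4\Psi\sqrt{\ell_j}+4\ell_{j+1}dL|T_j|=\mathcal O(L^2\Psi\zeta).$$
The lists of different witnesses are disjoint. Parts (i) and (ii) therefore give $E_j\le(1+\sqrt2)E_{j+1}+\sqrt2$, that is,
$$E_j+1\le(1+\sqrt2)(E_{j+1}+1).\tag{11}$$

**Level $0$.** Let $T_0=\{m:K_m\ge D\}$. By Proposition 3.3(a), $|T_0|\le\min\{M,\Psi/D\}$, and the other agents play at most $\Psi$ episodes in total. Discard those episodes.

For each $m\in T_0$, apply Lemma 6.4 to the points of $P_1$ *played by* $m$, with $g=3\ell_1$ and the certificates $c_p^{(1)}$. Inequality (11) then holds for $j=0$. By (5) and (7), the number of discarded points is at most
$$\Psi+6\ell_1dL|T_0|\le\Psi+12L\max\{4\Psi\zeta,\ 6Md\kappa\}=\mathcal O(L\Psi\zeta).$$

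We claim that if $p\in P_0$ is episode $k$, then $c_p^{(0)}$ is supported on $\mathcal M_k$. Its $e_p$ part uses only priors and links of $m=m_k$, so it suffices to check $c_q^{(1)}$ for $q\prec p$.

Let $p'$ be the $2\ell_1$-th member after $q$ in the list of $m$. Then $p'\ge q+2\ell_1$. Agent $m$ plays at least $\ell_1\ge b$ episodes strictly between $p'$ and $p$. It therefore uploads $p'$ at a time $\tau_{p'}<k$. By (9) and (3), $c_q^{(1)}$ is supported on $\mathcal M^{\rm ser}_{\tau_{p'}}\subseteq\mathcal M_k$. This proves the claim.

**Conclusion.** In total $\mathcal O(JL^2\Psi\zeta)$ episodes were discarded, and the implied constant does not depend on $C_0$. Choose $C_0$ to be at least this constant. Then $|P_0|\ge N/2$. Lemma 6.2, (10) and (11) give
$$\min_{k\in B}\omega_{k,h}^2\le\frac{2E_0^2}{N}=\mathcal O\Big(\frac{8^JL^2\Psi}{\zeta N}\Big)=\mathcal O\Big(\frac{L^8\Psi^2}{N^2}\Big).$$
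This is (6). ∎

## D. Lower Bounds

### D.1. Hard Instances

Let $\mathcal S=\{g_0,g_1\}\cup\mathbb N^2$ and $\mathcal A=\{0,1\}$. The states $g_0$ and $g_1$ are absorbing. The reward is $1$ at $g_1$ and $0$ elsewhere. From a state in $\mathbb N^2$ the process moves to $g_0$ or $g_1$. Such a state is *ordinary* if both actions lead to $g_1$ with probability $1/2$.

Let $Q\ge1$ bound the algorithm's number of feature evaluations. Suppose we are given disjoint nonempty sets of episodes $\mathcal G_1,\dots,\mathcal G_n$ and sets of agents $A_1,\dots,A_n$. Assume that each agent belongs to at most $d-3$ of the $A_j$.

Independently draw $i_j$ uniformly from $[50Q]$ and $y_j$ uniformly from $\{\pm1\}$. Put
$$s^{j}=(j,i_j),\qquad \varepsilon_j=\frac1{8\sqrt{|\mathcal G_j|}} .$$
At $s^j$, action $0$ leads to $g_1$ with probability $1/2$, and action $1$ does so with probability $1/2+y_j\varepsilon_j$. All other states in $\mathbb N^2$ are ordinary. Episodes in $\mathcal G_j$ start at $s^j$, and the remaining episodes start at $g_0$.

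Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Set $\phi_m(g_1,a)=\mathbf e_3$. For $s\ne g_1$, set
$$\phi_m(s,a)=\mathbb P(g_1\mid s,a)\,\mathbf e_1+\mathbb P(g_0\mid s,a)\,\mathbf e_2,$$
with one exception. For each $j$ with $m\in A_j$, the vector $\phi_m(s^j,1)$ is a separate basis vector among $\mathbf e_4,\dots,\mathbf e_d$, assigned in increasing order of $j$.

Take $\gamma_{m,h}=\mathbf e_3$. Let the first three components of $\mu_{m,h}$ be the point masses at $g_1$, $g_0$ and $g_1$. Let the component assigned to $j$ be $\mathbb P(\cdot\mid s^j,1)$, and let unused components be zero. Assumption 3.1 then holds.

Agents outside $A_j$ can read $y_j$ from their features at $s^j$, while agents in $A_j$ cannot. Let $\mathcal E_j$ be the event that an agent outside $A_j$ evaluates its map at $s^j$ by the end of the last episode of $\mathcal G_j$.

**Lemma D.1.** If $\Pr(\mathcal E_j)\le1/25$, then the expected regret in $\mathcal G_j$ is at least $(H-1)\sqrt{|\mathcal G_j|}/32$. The schedule may be random, provided it is independent of all the $(i_j,y_j)$ and the sizes $|\mathcal G_j|$ are fixed.

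*Proof.* Consider a masked run in which agents outside $A_j$ receive the features of an ordinary state at $s^j$. Off $\mathcal E_j$, it agrees with the true run until the end of $\mathcal G_j$.

Condition on the schedule, the algorithm's random seed, and all instance variables except $y_j$. In the masked run no feature value depends on $y_j$. Thus $y_j$ enters only through at most $|\mathcal G_j|$ transitions. By the chain rule, the relative entropy between the runs with $y_j=1$ and $y_j=-1$ is at most
$$|\mathcal G_j|\cdot2\varepsilon_j\ln\frac{1+2\varepsilon_j}{1-2\varepsilon_j}\le16|\mathcal G_j|\varepsilon_j^2=\frac14 .$$
By Pinsker's inequality, their total variation distance is below $0.36$.

In each episode of $\mathcal G_j$, the first action is therefore suboptimal with probability at least $0.32$ in the masked run. In the true run this probability is at least $0.32-0.04>1/4$. Each such action costs $(H-1)\varepsilon_j$. ∎

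### D.2. Proof of Theorem 5.3

Let $\mathcal G_1,\dots,\mathcal G_n$ be an optimal $D$-packing, and let $A_j$ be the set of agents active in $\mathcal G_j$. Each agent belongs to at most $D\le d-3$ of these sets.

Because $\mathcal G_j$ is an interval, $\mathcal E_j$ can be caused only by an evaluation made before $\mathcal G_j$ begins. During that period $s^j$ is never visited. Until some agent evaluates its map there, the run agrees with a run in which all states $(j,\cdot)$ are ordinary and have ordinary features. That run is independent of $i_j$ and makes at most $Q$ evaluations. Hence $\Pr(\mathcal E_j)\le1/50$.

Summing Lemma D.1 over $j$ gives average regret at least $(H-1)\Psi_D/32$. Some fixed instance attains at least this average. ∎

### D.3. Proof of Theorem 5.5

Let $\ell=\lfloor K/(4M^2)\rfloor\ge K/(8M^2)$, so the algorithm makes at most $\ell/50$ contacts. Call agent $M$ the *helper*. Draw $n_1,\dots,n_{M-1}$ independently and uniformly from $[M\ell]$. Phase $j\in[M-1]$ of the schedule has two parts:

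1. The helper plays $n_j$ episodes.
2. The following is repeated $M$ times: agent $j$ plays $\ell$ episodes, and then the helper plays one.

Each phase has at most $3M\ell$ episodes, so all phases fit in $[K]$. The helper plays the remaining episodes. By Proposition 3.3(d), $\Psi_D\le\sqrt{DK}+DM\sqrt\ell\le2D\sqrt K$.

Let $\mathcal G_j$ be the $M\ell$ episodes of agent $j$, and let $A_j=\{j\}$. All episodes of the helper start at $g_0$.

Fix $j$. Define a reference run in which the first $j-1$ phases are unchanged and the helper plays every later episode. In this run, all states $(j,\cdot)$ are ordinary and have ordinary features. The reference run is independent of $(n_j,i_j,y_j)$. Consider two events in it.

- Some agent evaluates its map at $s^j$. This has probability at most $1/50$.
- The helper makes a contact in one of its episodes numbered $n_j+1,\dots,n_j+M$, counted from the start of phase $j$. A given contact lies in this range for at most $M$ values of $n_j$. So this has probability at most $(\ell/50)\cdot M/(M\ell)=1/50$.

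Suppose neither event occurs. Then the true run agrees with the reference run up to the first episode of agent $j$. In its next $M$ episodes, the helper has no clock and sees the same trajectories as in the reference run. By induction, it makes no contact and performs the same evaluations. So $\mathcal E_j$ does not occur, and $\Pr(\mathcal E_j)\le1/25$.

Lemma D.1 now gives average regret at least
$$\frac{(M-1)(H-1)\sqrt{M\ell}}{32}\ge\frac{(H-1)\sqrt{MK}}{200}.$$
Some fixed schedule and instance attain at least this average. ∎

## E. Auxiliary Lemmas

**Lemma E.1** (Jin et al., 2020, Lemma D.4). Let $(s_t)$ be adapted to a filtration $(\mathcal F_t)$, and let $\phi_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable with $\|\phi_t\|\le1$. Put $\Lambda_n=\lambda I+\sum_{t\le n}\phi_t\phi_t^\top$. Let $\mathcal V$ be a class of functions bounded by $H$, with sup-norm $\epsilon$-covering number $\mathcal N_\epsilon$. With probability at least $1-\delta$, for all $n$ and all $V\in\mathcal V$,
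$$\Big\|\sum_{t\le n}\phi_t\big(V(s_t)-\mathbb E[V(s_t)\mid\mathcal F_{t-1}]\big)\Big\|_{\Lambda_n^{-1}}^2\le4H^2\Big[\frac d2\log\frac{n+\lambda}{\lambda}+\log\frac{\mathcal N_\epsilon}{\delta}\Big]+\frac{8n^2\epsilon^2}{\lambda}.$$

**Lemma E.2** (Jin et al., 2020, Lemma D.6). Fix $\beta\ge0$, a map $\phi$ with $\|\phi\|\le1$, and $H'\in[0,H]$. Consider the functions
$$s\mapsto\max_a\big[\langle\phi(s,a),w\rangle+\beta\|\phi(s,a)\|_{\Sigma^{-1}}\big]_{[0,H']},\qquad\|w\|\le W,\quad\Sigma\succeq\lambda I .$$
Their sup-norm covering number satisfies
$$\log\mathcal N_\epsilon\le d\log(1+4W/\epsilon)+d^2\log\big(1+8\sqrt d\,\beta^2/(\lambda\epsilon^2)\big).$$
The original statement truncates only from above at $H$. Further truncation is 1-Lipschitz, so the same bound applies.
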